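# On the existence of smooth cuts in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class boundary on a data manifold is commonly modeled as a hypersurface of bounded condition number. The classifiers in actual use are signs of smooth functions, whose zero sets can be singular at exponentially many places. We show that the two models agree, with a loss independent of the dimension. The zero set of any function with bounded second derivatives can be repaired, by changes confined to its nearly critical zeros, into a hypersurface whose condition number does not depend on the dimension. In particular, any two subsets of the unit ball at distance $\gamma$ are separated by a hypersurface whose condition number depends on $\gamma$ alone.

## 1 Introduction

Narayanan and Niyogi [9] proposed to measure the complexity of a classification of a manifold by the condition number of the class boundary, and they bounded the sample complexity of the resulting classes. They pointed out that they had no way of generating the members of these classes, and suggested Gaussian kernel classifiers as a substitute. It is indeed unclear what the classes contain when the intrinsic dimension is large. Small balls qualify, but they have negligible volume. Even the existence of one well conditioned cut that roughly bisects a given manifold is not evident.

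**Definition 1 (Condition Number)** *The reach of a compact submanifold $X\subset\mathbb R^m$ is the supremum of the $\tau$ such that every point within distance $\tau$ of $X$ has a unique nearest point on $X$. The condition number $c(X)$ is the reciprocal of the reach.*

**Definition 2** *For a compact $d$-dimensional submanifold $\mathcal M\subset\mathbb R^m$, let $\mathcal S_\tau$ be the family of closed sets $S\subset\mathcal M$ whose boundary is empty or is a smooth $(d-1)$-dimensional submanifold with $c(\partial S)\le1/\tau$. We call these sets cuts.*

Smooth functions are easy to produce, with bounds free of the dimension [8, 12]. The obstacle is the passage from a function to its zero set, whose curvature is controlled only where the gradient is large. A function with bounded second derivatives can have exponentially many critical points. Choosing a level between its critical values therefore guarantees only an exponentially small reach.

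**[Question:]** Can every smooth classifier be turned into a smooth cut, with a loss that does not depend on the dimension?

We give a positive answer and draw three consequences.

1. If $f$ has bounded second derivatives, then $\{f\le0\}$ agrees with a member of $\mathcal S_\tau$ outside the set where $f$ and $\nabla f$ are both small. Here $\tau$ is independent of the dimension (Theorem 8).
2. A margin implies a smooth cut (Corollary 9). Likewise, a condition on pairs of points suffices for a smooth cut to pass through given points with given normals (Corollary 10).
3. The sign of a Gaussian process with Gaussian kernel is a smooth cut, up to exponentially small volume (Theorem 11).
4. On every manifold that we consider, and for every $k$, cuts of a suitable constant condition number cannot be learned from $d^k$ uniformly distributed samples (Theorem 12).

## 2 Preliminaries

The manifold $\mathcal M$ is smooth, compact and without boundary. We write $P_W$ for the orthogonal projection onto a subspace $W$, $P_x$ for the projection onto $T_x\mathcal M$, and $\pi_{\mathcal M}$ for the nearest point map. Distances are Euclidean and unmarked norms are operator norms. The symbol $\nabla$ denotes the gradient on $\mathcal M$, and $D$ the ambient derivative. Positive constants $c,C$ depend on the parameters of the statement at hand, and **never on $d$, $m$ or $\mathcal M$**.

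**Definition 3** *For $L\ge1$, the manifold $\mathcal M$ is $L$-bounded if it lies in the unit ball, $c(\mathcal M)\le L$, and at least one of the following holds.*

*(a) $m\le Ld$.*

*(b) $\mathcal M$ is covered by $L^d$ geodesic balls of radius $1/L$, and its second fundamental form $x\mapsto \mathrm{II}_x(P_x\cdot,P_x\cdot)$ is $L$-Lipschitz.*

Spheres satisfy (a). Condition (b) allows any $m$. It holds, for example, for the Veronese embeddings of projective spaces.

**Definition 4** *A smooth $f:\mathcal M\to\mathbb R$ is $L$-regular if $|f|\le L$, $|\nabla f|\le L$, and $\nabla f:\mathcal M\to\mathbb R^m$ is $L$-Lipschitz.*

We use standard facts about reach [5, 10]. A submanifold $X$ has reach at least $\kappa$ if and only if
$$\operatorname{dist}(y-x,T_xX)\le |y-x|^2/(2\kappa)\qquad(x,y\in X).\tag{1}$$
If $\mathcal M$ has reach at least $\kappa$, the following hold with absolute constants.

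- $\|P_x-P_y\|\le C|x-y|/\kappa$.
- $\|D\pi_{\mathcal M}(p)-P_x\|\le C|p-x|/\kappa$ for $x\in\mathcal M$ and $|p-x|\le\kappa/2$.
- At scale $c\kappa$, the manifold is a graph over each tangent space, and both the graph map and the exponential map are nearly isometric.

It follows that an $L$-bounded manifold has $\epsilon$-nets of size $(C/\epsilon)^d$ for $\epsilon\le1$. Also, a regular function satisfies
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le C|y-x|^2.\tag{2}$$

Kirszbraun's theorem extends a Lipschitz map from a subset of one Euclidean space into another, with the same constant. Among linear maps of fixed rank with nonzero singular values in $[c,C]$, the polar part and the projections onto the range and kernel are Lipschitz functions of the map.

**Lemma 5 (Lasry and Lions [8])** *Let $\phi:\mathbb R^m\to\mathbb R$ be $2$-Lipschitz and $\epsilon>0$. There is a smooth $2$-Lipschitz $\phi_\epsilon$ with $|\phi_\epsilon-\phi|\le C\epsilon$ and $\|D^2\phi_\epsilon\|\le C/\epsilon$. If $\partial_\nu\phi\ge1/2$ almost everywhere in $B(x,C\epsilon)$, then $\partial_\nu\phi_\epsilon(x)\ge1/2$. The constant $C$ is absolute.*

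Here $\phi_\epsilon$ is a slight mollification of $\sup_y\inf_z[\phi(z)+|z-y|^2/(2\epsilon)-|y-x|^2/\epsilon]$. The assertion about $\partial_\nu$ holds because this operation is monotone, commutes with translations and with adding constants, and has its optimizers within $C\epsilon$ of $x$.

**Lemma 6** *Let $K\subset\mathbb R^p$ be convex, of diameter at most $L$. Let $\xi$ be a smooth centered Gaussian field whose derivatives of orders $0$ to $4$ along unit vectors have variance at most $L$ on $K$. Form $\Xi=d^{-1/2}(\xi_1,\dots,\xi_N)$ from independent copies, where $p,N\le Ld$. For $t\ge1$, with probability at least $1-e^{-t^2d}$, we have $\|D^i\Xi\|\le Ct$ on $K$ for $0\le i\le3$.*

**Proof:** Consider the process $\langle v_0,D^i\Xi(y)(v_1,\dots,v_i)\rangle$, indexed by $y\in K$ and unit vectors $v_j$. Its variance is at most $C/d$. Its increments have standard deviation at most $Cd^{-1/2}$ times the distance between indices. The Sudakov–Fernique inequality bounds its expected supremum by $C\sqrt{(p+N)/d}$, and Gaussian concentration gives the tail bound [11]. ■

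**Lemma 7 (General position)** *Let $1\le p\le m\le Ld$. Suppose we are given at most $e^{Ld}$ subspaces $W\subset\mathbb R^m$, each with $|\dim W-p|\ge d/L$. Then there is a linear isometry $\Gamma:\mathbb R^p\to\mathbb R^m$ such that every $P_W\Gamma$ has $\min(p,\dim W)$ singular values that are at least $c$.*

**Proof:** Let $\Gamma_0$ have independent $N(0,1/d)$ entries. Then $\|\Gamma_0\|\le C$ with probability at least $1/2$. Either $P_W\Gamma_0$ or its transpose is a $k\times k'$ Gaussian matrix with $k-k'\ge d/L$.

If this matrix has norm at most $C$ and a singular value below $\epsilon$, it maps some point of a fixed $\epsilon$-net of the sphere into the ball of radius $C\epsilon$. The probability of this is at most $(3/\epsilon)^{k'}(C\epsilon)^k\le C^d\epsilon^{d/L}$. For a small constant $\epsilon$, a union bound over $W$ applies. Take $\Gamma$ to be the polar part of $\Gamma_0$. ■

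### 2.1 Remarks

The quantitative Sard theorems of Yomdin [13] and Donaldson [4] have constants that depend on the dimension. Azagra and Cepedello Boiso [1] separate disjoint closed subsets of Hilbert space by a smooth hypersurface, with no bound on its curvature. Smoothing by double offsets [3] gives a bound on the reach, but assumes that the distance function has no nearly critical points at the relevant scale. We know of no earlier bound independent of the dimension, even for Corollary 9 in the Euclidean ball.

There are real obstructions nearby. Gromov [6] showed that a torus embedded as a hypersurface in the unit ball of $\mathbb R^d$ has curvature at least of order $d$. Theorem 8 is compatible with this because it does not prescribe the topology of the cut.

Our constants are not optimized, and they depend on the ratio of the diameter of $\mathcal M$ to the other length scales. The construction handles exponentially many points, so we make no claim of computational efficiency.

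## 3 Generating Smooth Class Boundaries

**Theorem 8** *For all $L\ge1$ and $\eta\in(0,1)$ there is $\tau=\tau(L,\eta)>0$ with the following property. Let $\mathcal M$ be $L$-bounded, of any dimension, and let $f$ be $L$-regular. Then there is $S\in\mathcal S_\tau$ that coincides with $\{f\le0\}$ on the set $\{|f|+|\nabla f|\ge\eta\}$.*

The proof occupies Sections 3.1 to 3.5. We first derive the consequences.

**Corollary 9 (Margin)** *If $\mathcal M$ is $L$-bounded and $A,B\subset\mathcal M$ are at distance at least $\gamma$, then some $S\in\mathcal S_\tau$ contains $A$ and misses $B$, where $\tau=\tau(L,\gamma)$. Two subsets of the unit ball of $\mathbb R^d$ at distance $\gamma$ are separated by a compact smooth hypersurface of reach at least $\tau(\gamma)$.*

**Proof:** We may assume that $A$ is nonempty and $\gamma\le1$. Apply Lemma 5 to $\operatorname{dist}(\cdot,A)-\gamma/2$, with error at most $\gamma/8$. Restrict to $\mathcal M$ and apply Theorem 8 with $\eta=\gamma/4$.

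For the second assertion, add $\{|x|\ge2\}$ to $B$ and pass to the unit sphere by stereographic projection. On the region concerned, this map and its inverse have derivatives bounded independently of $d$. So they preserve (1) up to a constant. ■

**Corollary 10 (Interpolation)** *Let $x_i$ be finitely many points of an $L$-bounded manifold, with unit vectors $\nu_i\in T_{x_i}\mathcal M$. Suppose that, for all $i,j$,*
$$|\nu_i-\nu_j|\le L|x_i-x_j|,\qquad|\langle\nu_i,x_j-x_i\rangle|\le L|x_i-x_j|^2.$$
*Then some $S\in\mathcal S_{\tau(L)}$ has each $x_i$ on its boundary, with outer normal $\nu_i$.*

**Proof:** By the extension theorem of Wells [12], these inequalities give a function on $\mathbb R^m$ with value $0$ and gradient $\nu_i$ at $x_i$, whose gradient is $CL$-Lipschitz with $C$ absolute. Mollify it, and restore the finitely many values and gradients by a correction that is arbitrarily small in $C^2$. Apply Theorem 8 with $\eta=1/2$. ■

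Volumes on $\mathcal M$ are normalized to have total mass $1$.

**Theorem 11** *For all $L$ and $w>0$ there is $\tau>0$ with the following property. Let $\mathcal M$ be $L$-bounded, and let $\xi$ be the centered Gaussian process with covariance $e^{-|x-y|^2/2w^2}$. With probability at least $1-e^{-d}$, the set $\{\xi\le0\}\subset\mathcal M$ differs from a member of $\mathcal S_\tau$ by a set of volume at most $e^{-d}$.*

**Proof:** Put $f=\xi/\sqrt d$. With probability at least $1-e^{-d}/2$, this function is $C$-regular. In case (a) this follows from Lemma 6. In case (b), consider
$$\xi(x),\qquad D\xi(x)v,\qquad D^2\xi(x)(v,v')+D\xi(x)\mathrm{II}_x(v,v'),$$
for unit tangent vectors $v,v'$. These Gaussian processes have Lipschitz increments on index sets with $\epsilon$-nets of size $(C/\epsilon)^{Cd}$. Dudley's inequality and concentration give the claim.

At each point, $\nabla f$ is an isotropic Gaussian vector in the tangent space, with coordinate variance $1/(w^2d)$. So the expected volume of $\{|\nabla f|<\eta\}$ is at most $(C\eta)^d\le e^{-2d}/2$, for a small constant $\eta$. Apply Markov's inequality and Theorem 8. ■

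The lower bound in [9] concerns a sphere, and a distribution whose density is exponentially large. The next one holds on every bounded manifold, for the uniform distribution.

**Theorem 12** *For all $L$, $k\in\mathbb N$ and $\epsilon>0$ there are $\tau>0$ and $d_0$ with the following property. Let $\mathcal M$ be $L$-bounded with $d\ge d_0$. Any learner that receives $d^k$ uniformly distributed labeled points has expected error at least $1/2-\epsilon$ on some $S\in\mathcal S_\tau$.*

**Proof:** Let $\phi_w$ be the feature map of the Gaussian kernel of width $w$. It has norm $1$ and is $1/w$-Lipschitz. We claim that for all $k$ and $\epsilon$ there are constants $w,C$ and a random vector $U$, coupled with a uniform point $X$, such that
$$\|\phi_w(X)-U\|_{L^2}\le\epsilon,\qquad \mathbb E\langle U,h\rangle^2\le Cd^{-k}|h|^2\quad\text{for all }h.\tag{3}$$
For $k=0$ take $U=\phi_w(X)$.

Given $(X,U)$ as in (3), move from $X$ for a small constant distance $r\le\epsilon w$ along a geodesic in a uniformly random direction. The endpoint $X'$ is uniform, by Liouville's theorem. Put $Y=\phi_{w'}(X')$ and $\bar Y=\mathbb E[Y\mid X]$. Then $|\bar Y|^2$ is the mean kernel value between two independent endpoints, so $|\bar Y|\le\epsilon$ if $w'/r$ is a small enough constant. The Poincaré inequality on the sphere of directions gives
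$$\mathbb E[\langle Y-\bar Y,h\rangle^2\mid X,U]\le C|h|^2/d.$$
Now $\phi_w\otimes\phi_{w'}$ is again a Gaussian feature map. Its value at $X'$ is within $5\epsilon$ of $U\otimes(Y-\bar Y)$ in $L^2$. The latter vector satisfies the second inequality of (3) with $k+1$ in place of $k$. This proves the claim.

Use (3) with $k+1$, and let $\xi$ be the corresponding Gaussian process. Let $p$ be the norm of the projection of $\phi_w(X)$ onto the span of the features of the $d^k$ sample points. Then $\mathbb Ep\le\epsilon+\sqrt{C/d}$. Even given the values of $\xi$ on the sample, any guess of the sign of $\xi(X)$ is wrong with probability at least $\arccos(p)/\pi\ge(1-p)/2$.

Suppose a learner had error below $1/2-\epsilon$ on all of $\mathcal S_\tau$, with $\tau$ from Theorem 11. Its mean error on $\{\xi\le0\}$ would then be below $1/2-\epsilon+(d^k+2)e^{-d}$. This is a contradiction for large $d$. ■

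### 3.1 Overview of the Proof of Theorem 8

We magnify the badly conditioned parts of the zero set until they have unit size.

1. We reduce to the case $m\le Ld$.
2. After a random perturbation of $f$, the zero set is flat at a scale proportional to the distance from a set $Z$ of $e^{O(d)}$ points. Each point of $Z$ has a cone of directions that is free of the zero set.
3. After a linear change of coordinates, such a finite set lies on an almost flat graph over a subspace whose dimension is a small fraction of $d$.
4. Magnifying by the reciprocal of the distance to a subspace turns its neighborhood into a tube around a piece of hyperbolic space. This piece has low dimension, so a random map folds it into a bounded region. The empty cones supply the room.
5. The cones lie on either side of the zero set, so we perform this surgery twice, once for each side. The result is flat at a constant scale and can be smoothed.

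### 3.2 Reducing the ambient dimension

**Lemma 13** *It suffices to prove Theorem 8 in case (a) of Definition 3.*

**Proof:** Assume (b). The unit secant and tangent directions of $\mathcal M$ have $\epsilon$-nets of size $(C/\epsilon)^{Cd}$, as in [2]. So does the set of vectors $\mathrm{II}_x(v,v')$ with $v,v'$ unit. Both sets therefore have Gaussian width at most $C\sqrt d$.

By the matrix deviation inequality [11, Theorem 9.1.1], there is a linear $\Gamma:\mathbb R^m\to\mathbb R^{m'}$, with $m'\le Cd$, such that $1/2\le|\Gamma v|\le2$ on the first set and $|\Gamma v|\le C$ on the second. Thus $\Gamma|_{\mathcal M}$ is bi-Lipschitz, and it and its inverse have bounded second covariant derivatives.

By (1), a lower bound on reach is equivalent, up to constants, to a bound on curvature together with comparability of intrinsic and Euclidean distances at a fixed small scale. Hence these maps preserve lower bounds on the reach of submanifolds, up to constants. They also preserve regularity of functions and the size of gradients, up to constants. Apply case (a) to a translated and rescaled copy of $\Gamma\mathcal M$. ■

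From now on we assume (a).

### 3.3 Locating the singular points

A *hypersurface* will mean a compact topological $(d-1)$-manifold $\Sigma\subset\mathcal M$ without boundary. A set is *$\delta$-flat* if there is a linear subspace $H$ of dimension $d-1$ with $\operatorname{dist}(y-y',H)\le\delta|y-y'|$ for all $y,y'$ in the set.

**Definition 14** *An $(L,a)$-cluster is a set $Z\subset\Sigma$ of at most $e^{Ld}$ points, with radii $r_z\ge e^{-Ld}$ and subspaces $V_z\subset T_z\mathcal M$ of a common dimension at least $d/L$, such that:*

*(C1) $\|P_{V_z}-P_{V_{z'}}\|\le|z-z'|/a$ for $z,z'\in Z$.*

*(C2) For $z\in Z$, no $x\in\Sigma$ satisfies both $Lr_z\le|x-z|\le a$ and $\operatorname{dist}(x-z,V_z)\le|x-z|/L$.*

*We call $(\mathcal M,\Sigma,Z_1,Z_2)$ an $(L,\delta,a)$-configuration if $m\le Ld$, the reach of $\mathcal M$ is at least $a$, the sets $Z_1,Z_2$ are possibly empty $(L,a)$-clusters, and $\Sigma\cap B(x,a\lambda(x))$ is $\delta$-flat for every $x\in\Sigma$, where*
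$$\lambda(x)=\min\Big(1,\ \min_{z\in Z_1\cup Z_2}(r_z+|x-z|)\Big).$$

A configuration remains one when $a$ is decreased. Put $q=|f|+|\nabla f|$, a $C$-Lipschitz function. By Lemma 5 there is a $C$-regular $\beta:\mathcal M\to[0,1]$ that equals $1$ on $\{q\le\eta/2\}$ and $0$ on $\{q\ge\eta\}$.

**Lemma 15 (Perturbation)** *There are $L_1$ and $d_0$, depending on $L,\eta$, and a $C$-regular function $F$ such that:*

1. *$F=f$ on $\{q\ge\eta\}$, and $|F-f|+|\nabla F-\nabla f|\le\eta/16$ everywhere.*
2. *$|\nabla F|\ge e^{-L_1d}$ on $\Sigma=\{F=0\}$.*
3. *If $d\ge d_0$, there are $Z_1,Z_2\subset\{q\le\eta/8\}$ such that $(\mathcal M,\Sigma,Z_1,Z_2)$ is an $(L_1,\delta,c\delta)$-configuration for every $\delta\in(0,1)$.*

**Proof:** *A perturbation with large Hessian.* Let $\xi$ have covariance $e^{-|x-y|^2/2}$. Put $g(x)=\omega^{3/2}d^{-1/2}\xi(x/\omega)$, where $\omega$ is small. Cover the ball of radius $1/\omega$ by $(3/\omega)^m$ unit balls. By Lemma 6, with probability at least $0.9$,
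$$\|D^ig\|\le C\sqrt{\log(1/\omega)}\;\omega^{3/2-i}\qquad(0\le i\le3)\tag{4}$$
on the unit ball, with $C$ independent of $\omega$.

For $|v|\le4\omega$ and $|v_0|\le\omega$, set
$$F_0=f+g+\langle v,\cdot\rangle+v_0,\qquad F=f+\beta(F_0-f).$$
Assertion 1 holds if $\omega$ is small. By (1), (2) and (4), for $x,z\in\mathcal M$ and $y=x-z$,
$$\big|F_0(x)-F_0(z)-\langle\nabla F_0(z),y\rangle-\tfrac12D^2g(z)(y,y)\big|\le C_0|y|^2+C(\omega)|y|^3,\tag{5}$$
where $C_0$ is independent of $\omega$. Fix $\omega$ so small that also $A:=\omega^{-1/2}/8\ge2C_0+4$. Constants may now depend on $\omega$.

Let $H_x=P_xD^2g(x)P_x$. The mixed second derivatives $\partial_i\partial_j\xi$, $i<j$, at a point are independent standard Gaussians. So $\|H_x\|_{HS}^2\ge d/(2\omega)$, except with probability $e^{-cd^2}$, when $d$ is large. Under (4) we have $\|H_x-H_y\|\le C|x-y|$, and hence $\|H_x-H_y\|_{HS}\le C\sqrt d\,|x-y|$.

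Take a union bound over a net of $C^d$ points. We can then fix $g$ so that (4) holds and, if $d\ge d_0$, so that $\|H_x\|_{HS}^2\ge d/(4\omega)$ on all of $\mathcal M$. Since $\|H_x\|\le C$, every $H_x$ then has at least $\theta d$ eigenvalues of modulus at least $2A$, for a constant $\theta>0$.

*Counting nearly critical zeros.* Take $v\sim N(0,\omega^2I/m)$ and an independent $v_0$ uniform in $[-\omega,\omega]$. For each dyadic $s\le1$, fix an $s$-net of $\mathcal M$ with at most $(C/s)^d$ points. Let $C_1-1$ bound the Lipschitz constant of $|F_0|+|\nabla F_0|$ whenever $|v|\le4\omega$. Call a pair $(s,p)$, with $p$ in the $s$-net, *bad* if $|F_0(p)|+|\nabla F_0(p)|\le C_1s$.

The gradient condition has probability at most $(Cs)^d$, because $m\le Ld$. Given $v$, the value condition has probability at most $Cs$. So the expected number of bad pairs at scale $s$ is at most $C^ds$. For large $L_1$, Markov's inequality gives a choice with $|v|\le4\omega$, at most $e^{L_1d}$ bad pairs, and none with $s\le2e^{-L_1d}$.

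Let $x\in\Sigma$ have $|\nabla F(x)|\le\min(s,\eta/16)$. Then $q(x)\le\eta/8$, so $F=F_0$ within a constant distance of $x$. The nearest point of the $s$-net therefore gives a bad pair. This proves assertion 2.

For every bad pair $(s,p)$, select one such point $z\in\Sigma$ within distance $s$ of $p$, if one exists, and put $r_z=|\nabla F(z)|$. Let $Z$ be the set of selected points. Taking $s/2<|\nabla F(x)|\le s$ shows that the function $\lambda$ associated with $Z$ satisfies $\lambda\le C|\nabla F|$ on $\Sigma$.

For $x\in\Sigma$ and $y,y'\in\Sigma\cap B(x,r)$, inequalities (1) and (2) give
$$|\langle\nabla F(x),y-y'\rangle|+\operatorname{dist}(y-y',T_x\mathcal M)\le Cr|y-y'|.$$
Hence $\Sigma\cap B(x,c\delta\lambda(x))$ is $\delta$-flat, with $H=T_x\Sigma$.

*Empty cones.* Let $Z_1$ consist of the $z\in Z$ at which $H_z$ has at least $\theta d/2$ eigenvalues that are at least $2A$. Let $W_z$ be the span of the corresponding eigenvectors. Apply Lemma 7 to these spaces with $p=\lfloor\theta d/4\rfloor$, obtaining $\Gamma$.

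Fix a smooth compactly supported $\phi$ that vanishes on $(-\infty,A]$ and equals $1$ from $2A$ up to the bound on $\|H_z\|$. Put $V_z=\operatorname{ran}(\phi(H_z)\Gamma)\subset T_z\mathcal M$. The singular values of $\phi(H_z)\Gamma$ lie in $[c,C]$. Fourier inversion gives $\|\phi(H)-\phi(H')\|\le C\|H-H'\|$, so (C1) holds.

On $V_z$ we have $D^2g(z)(y,y)\ge A|y|^2$. Suppose $x\in\mathcal M$ satisfies the two conditions in (C2), with $L_1$ large and $a$ small. Then (5) gives
$$F(x)\ge-r_z|x-z|+|x-z|^2>0.$$
So (C2) holds. Treat $Z_2=Z\setminus Z_1$ in the same way, using $-H_z$. ■

### 3.4 Magnifying a neighborhood of a subspace

In this section $d/L\le n+1\le d$ and $N=4(n+1)$. We are given a nonempty family of at most $e^{Ld}$ points $u_j\in\mathbb R^n$, with radii $r_j\ge e^{-Ld}$. The constants will not depend on the positions of these points.

**Lemma 16 (Folding)** *For $K\ge1$, let $Y$ be the set of $y=(u,s)$ such that $0<s\le3$ and $r_j+|u-u_j|\le Ks$ for some $j$. There is a smooth $\Phi:\mathbb R^n\times(0,\infty)\to\mathbb R^N$, vanishing for $s\ge1$, such that the following hold for $y=(u,s)$ and $y'$ in $Y$, with constants depending on $L,K$.*

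1. *$s^i\|D^i\Phi\|\le C$ on $B(y,s/2)$, for $0\le i\le3$.*
2. *$s|p|+s|D\Phi(y)p|\ge c|p|$ for all $p\in\mathbb R^{n+1}$.*
3. *$|y-y'|+|\Phi(y)-\Phi(y')|\ge c\min(1,|y-y'|/s)$.*

**Proof:** The kernel
$$\mathcal K(y,y')=\frac{2ss'}{s^2+s'^2+|u-u'|^2}=\int_0^\infty2ss'e^{-t(s^2+s'^2)}e^{-t|u-u'|^2}\,dt$$
is positive definite. It is invariant under dilations and under isometries of the variable $u$. Form $\Xi$ as in Lemma 6 from the Gaussian field with this covariance. Where $s\asymp1$, the variances of its directional derivatives are bounded independently of $n$, since each is computed in a subspace of bounded dimension.

The set $Y$ is covered by $e^{Cd}$ boxes $\{h\le s\le2h,\ |u-u_j|\le2Kh\}$, where $h$ is dyadic and $e^{-Ld}/(2K)\le h\le3$. Apply Lemma 6 to the enlarged boxes $\{h/2\le s\le3h,\ |u-u_j|\le(2K+1)h\}$, rescaled by $1/h$. With probability at least $0.9$, assertion 1 holds for $\Xi$.

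For fixed $y$ and a unit vector $p$, the vector $sD\Xi(y)p$ has law $N(0,I_N/d)$. The pairs $(y,p)$ have a net of size $e^{Cd}(C/\epsilon)^{2n+2}$, with mesh $\epsilon s$ in $y$ and $\epsilon$ in $p$. So the probability that assertion 1 holds and $|sD\Xi(y)p|\le\epsilon$ for some pair is at most
$$e^{Cd}(C/\epsilon)^{2n+2}(C\epsilon)^{4n+4}.\tag{6}$$
This is below $0.1$ for a small constant $\epsilon$. Taylor's formula then gives $|\Xi(y)-\Xi(y')|\ge c|y-y'|/s$ whenever $|y-y'|\le c_1s$, for a constant $c_1$.

When $|y-y'|\ge c_1s/2$, we have
$$1-\mathcal K(y,y')=\frac{|y-y'|^2}{s^2+s'^2+|u-u'|^2}\ge c.$$
So the bound (6), with new constants, applies also to a net of pairs $(y,y')$. With probability at least $0.7$, all the preceding estimates hold and $|\Xi(y)-\Xi(y')|\ge c$ whenever $|y-y'|\ge c_1s$.

Multiply such a $\Xi$ by a cutoff in $s$ that equals $1$ for $s\le1/2$ and $0$ for $s\ge1$. Assertion 2 is automatic for $s\ge1/2$. Assertion 3 is automatic if $s\ge1/4$, and also if $s<1/4$ and $s'>1/2$. In the remaining cases the cutoff equals $1$. ■

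Write $\mathbb R^m=E_0\oplus E$ orthogonally, where $E_0=\mathbb R^n$, and let $\Pi=P_{E_0}$. We need a smooth distance to the points $u_j$.

Put $\ell_0(u)^2=\min_j(r_j^2+|u-u_j|^2)$. The function $\sup_v[\ell_0(v)^2-2|u-v|^2]$ lies between $\ell_0^2$ and $2\ell_0^2$. Adding $2|u|^2$ makes it convex. Subtracting $2|u|^2$ makes it concave, since the result is the supremum over $v$ of the jointly concave function $(\ell_0(v)^2-|v|^2)-|v-2u|^2$. A slight mollification gives a smooth $\ell^2$ with $\ell_0^2/2\le\ell^2\le3\ell_0^2$ and $\|D^2\ell^2\|\le4$. Set
$$\rho(x)=\big(\ell(\Pi x)^2+|x-\Pi x|^2\big)^{1/2},\qquad\mu(x)=\min(1,\rho(x)).$$
Since $\rho^2$ is positive with bounded Hessian, we have, with absolute constants,
$$|D\rho|\le C,\qquad\|D^2\rho\|\le C/\rho,\qquad\rho(x)\asymp\min_j(r_j+|x-u_j|).\tag{7}$$

A *frame* $\sigma=(e,J)$ consists of a unit vector $e\in E$ and a linear isometry $J:\mathbb R^N\to E\cap e^\perp$.

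**Lemma 17 (Magnification)** *Let $0<\alpha<1/10$. There are constants $R,c,C$, depending on $L,\alpha$, and for each frame a smooth map $\Theta_\sigma:\Omega_\sigma\to\mathbb R^m$, where*
$$\Omega_\sigma=\{\rho>2R\}\cup\{x:\langle x,e\rangle>-(1-2\alpha)\rho(x)\},$$
*with the following properties.*

*(M1) $|\Theta_\sigma(x)-x|\le C$, and $\Theta_\sigma(x)=x$ when $\rho(x)\ge2R$.*

*(M2) Suppose that $\rho(x)\ge3R$ or $\langle x,e\rangle\ge-(1-3\alpha)\rho(x)$. Then $(p,\sigma')\mapsto\Theta_{\sigma'}(x+\mu(x)p)$ is defined for $|p|+\|\sigma'-\sigma\|\le c$, and its first two derivatives are bounded by $C$. Here $\sigma'$ may be any nearby pair with values in $E$.*

*(M3) $|\Theta_\sigma(x)-\Theta_\sigma(x')|\ge c\min(1,|x-x'|/\mu(x))$ for $x,x'\in\Omega_\sigma$.*

*(M4) If a subspace $T$ contains $E_0$, $e$ and $\operatorname{ran}J$, then $\Theta_\sigma(T\cap\Omega_\sigma)\subset T$.*

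**Proof:** Take $\Phi$ from Lemma 16 with $K=2/\alpha$. We will choose a small constant $\epsilon$ and a large constant $R\ge12/\alpha$.

Let $\varphi$ be smooth, with $0\le\varphi'\le1$, $\varphi(r)=r$ for $r\le R$, and $\varphi$ equal to a constant $\varphi_\infty$ for $r\ge2R$. Let $b$ be smooth, with $b(s)=\epsilon/s$ for $s\le2$, $b(s)=1$ for $s\ge3$, and values in $[\epsilon/3,1]$ in between. For $x\in\Omega_\sigma$ put
$$u=\Pi x,\quad t=\langle x,e\rangle,\quad\zeta=x-u-te,\quad s=t+(1-\alpha)\varphi(\rho),\quad y=(u,s).$$
Where $\rho\le R$ we have $\alpha\rho<s\le2\rho$. There $|\zeta|\le s/\alpha$, and $y\in Y$ if $s\le3$. Put $w=b(s)\zeta$ and $G=sJD\Phi(y)$, and define
$$\widetilde\Theta(x)=\begin{cases}\big(y-G^{\mathsf T}w,\ \ w+J\Phi(y)\big),&\rho\le R,\\ (y,\zeta),&\rho\ge R/2.\end{cases}$$
The formulas agree when $3/\alpha\le\rho\le R$, because then $s\ge3$. Identify $((u,s),\zeta)$ with $u+se+\zeta$, and let $\Theta_\sigma=\widetilde\Theta-(1-\alpha)\varphi_\infty e$.

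Properties (M1) and (M4) follow from the formulas. The formulas also make sense for nearby pairs $\sigma'$. In the variables $(p,\sigma')$ of (M2), the first two derivatives of $y$ and $\zeta$ are $O(\mu)$ where $\rho\le4R$, by (7). Moreover $s\asymp\mu$ where $\rho\le R$. So (M2) follows from the first assertion of Lemma 16.

We turn to (M3). Since $\partial s/\partial t\ge\alpha$, the map $x\mapsto(y,\zeta)$ is bi-Lipschitz on all of $\mathbb R^m$, with constants depending only on $\alpha$. This settles the case in which both points have $\rho\ge3/\alpha$.

Suppose one point has $\rho<3/\alpha$ and the other has $\rho>R$. Their images under $x\mapsto(y,\zeta)$ are at least $c(R-3/\alpha)$ apart. The map $\widetilde\Theta$ differs from this map by an amount bounded independently of $R$. So a large $R$ settles this case.

It remains to treat two points with $\rho\le R$. There are three cases.

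*Both $s,s'\ge1$.* Here $\widetilde\Theta=(y,w)$ and $\mu\ge1/2$. Say $s'\le s$. Then
$$|\zeta-\zeta'|\le\frac{|w-w'|}{b(s)}+|w'|\left|\frac1{b(s)}-\frac1{b(s')}\right|\le C(|w-w'|+|s-s'|),$$
since either $s'\ge3$ or $|w'|\le3/\alpha$.

*One of $s,s'$ is at most $1$ and the other is at least $2$.* The $e$-coordinates of the images differ by at least $1-C\epsilon/\alpha\ge1/2$.

*Both $s,s'\le2$.* Here $|w|,|w'|\le\epsilon/\alpha$. Put $p=(y'-y)/s$ and $v=w'-w$. If $|p|\le1/2$, then
$$\widetilde\Theta(x')-\widetilde\Theta(x)=(sp-G^{\mathsf T}v,\ Gp+v)+O(|p|^2+\epsilon|p|),$$
with constants independent of $\epsilon$. In the main term, the first component plus $G^{\mathsf T}$ times the second equals $(sI+G^{\mathsf T}G)p$. By the second assertion of Lemma 16, $sI+G^{\mathsf T}G\succeq cI$. So the main term has norm at least $c(|p|+|v|)$.

Fix $c_2$ so that the main term is at least twice the error whenever $|p|,\epsilon\le c_2$. Since $\zeta=sw/\epsilon$, we have $|x-x'|\le C(\epsilon)\,s(|p|+|v|)$. This gives (M3) for $|p|\le c_2$. For $|p|>c_2$, the third assertion of Lemma 16 shows that the images are at least $cc_2-C\epsilon$ apart. This is a positive constant once $\epsilon$ is small. ■

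### 3.5 Proof of Theorem 8

The next lemma removes one cluster and preserves the other. The order of its quantifiers allows us to apply it twice.

**Lemma 18 (Surgery)** *There are $L'=L'(L)$, $d_0=d_0(L)$, $\delta=\delta(L,\delta')>0$ and $a'=a'(L,\delta',a)\in(0,a]$ with the following property. Let $(\mathcal M,\Sigma,Z_1,Z_2)$ be an $(L,\delta,a)$-configuration with $d\ge d_0$. Then there are a linear map $Q$ with $|v|\le|Qv|\le|v|/a'$, and a topological embedding $\Psi:\Sigma\to\mathcal M$, such that*
$$(Q\mathcal M,\ Q\Psi(\Sigma),\ Q\Psi(Z_2),\ \emptyset)$$
*is an $(L',\delta',a')$-configuration, for suitable radii and subspaces. The map $\Psi$ moves points by at most $a$, and fixes those at distance at least $a$ from $Z_1$.*

**Proof:** We may assume that $Z_1\neq\emptyset$. In this proof, $c$ and $C$ depend **only on $L$**. The number $\vartheta>0$ will be chosen small in terms of $L$ and $\delta'$.

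*Step 1: straightening.* Let $n=\lfloor d/(20L)\rfloor$ and $N=4(n+1)$. Apply Lemma 7 to the lines spanned by differences of points of $Z_1$, and to all the spaces $V_z$. We obtain an $n$-dimensional subspace $E_0$, with orthogonal complement $E$ and projection $\Pi$, such that:

- $|\Pi(z-z')|\ge c|z-z'|$ for $z,z'\in Z_1$.
- Each $\Pi:V_z\to E_0$ has a right inverse of norm at most $C$.

Replace $V_z$ by $V_z\cap E$. These spaces have dimension at least $d/(2L)$, and are $C/a$-Lipschitz on each cluster.

Stretch $E_0$ by the factor $\Lambda=C/\vartheta$, keeping the same names for all objects. By Kirszbraun's theorem, $Z_1$ now lies on the graph of a $\vartheta$-Lipschitz map $\psi:E_0\to E$. For $z\in Z_1$, every unit vector of $E_0$ is within $\vartheta$ of $T_z\mathcal M$.

The stretch fixes each $V_z$, and (C2) remains true with $2L$ in place of $L$. Indeed, take a vector within relative distance $1/(2L)$ of $V_z$. Undoing the stretch multiplies its length by a factor in $[1/2,1]$, and does not increase its distance from $V_z$. With $\delta=\vartheta/\Lambda$, sets that were $\delta$-flat are now $\vartheta$-flat.

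*Step 2: frames.* Lemma 7 with $p=1$ gives a unit vector whose projection onto each $V_z$, $z\in Z_1$, has norm at least $c$. Normalizing these projections gives a Lipschitz field $e_z\in V_z$.

For $x\in\mathcal M$ near $Z_1$, the space $E_x=T_x\mathcal M\cap E$ has dimension $d-n$ and is Lipschitz in $x$. Extend $e$ by Kirszbraun's theorem, project onto $E_x$, and normalize. Next apply Lemma 7 with $p=N$ to the spaces $E_z\cap e_z^\perp$, $z\in Z_1$. Project the resulting isometry onto $E_x\cap e_x^\perp$, and let $J_x$ be the polar part.

This defines frames $\sigma(x)=(e_x,J_x)$ near $Z_1$. The radius of their domain and their Lipschitz constant are controlled by $L,\vartheta,a$.

Now dilate everything, including the radii, by a large factor depending on $L,\vartheta,a$. Let $Q$ be the composite of the stretch and the dilation. We can arrange that:

- $\mathcal M$ has reach at least $1/\vartheta$.
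- $Z_1$ and $Z_2$ are $(2L,1/\vartheta)$-clusters.
- $\sigma$ is defined and $\vartheta$-Lipschitz within distance $1/\vartheta$ of $Z_1$.

In these coordinates $\Sigma\cap B(x,a\lambda(x)/\Lambda)$ is $\vartheta$-flat. We construct $\Psi$ here, and conjugate it by $Q$ at the end.

*Step 3: the map.* Apply Section 3.4, with $20L$ in place of $L$, to the points $\Pi z$ and radii $r_z$ for $z\in Z_1$. Take $\alpha=(100L)^{-2}$. Put
$$\hat x=x-\psi(\Pi x),\qquad\rho_x=\rho(\hat x),\qquad\mu_x=\mu(\hat x).$$
By (7), $\rho_x\asymp\min_{z\in Z_1}(r_z+|x-z|)$. We claim that
$$\langle\hat x,e_x\rangle\ge-(1-3\alpha)\rho_x\qquad\text{for }x\in\Sigma\text{ with }\rho_x\le3R.\tag{8}$$

Suppose not, and write $\hat x=u+te_x+\zeta$ as before. Then $\ell(u)^2+|\zeta|^2\le6\alpha\rho_x^2$. Choose $z\in Z_1$ with $r_z+|u-\Pi z|\le2\ell(u)\le5\sqrt\alpha\,\rho_x$. We get
$$|x-z-te_z|\le(13\sqrt\alpha+C\vartheta)\rho_x\le\rho_x/(6L).$$
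Hence $2Lr_z\le\rho_x/2\le|x-z|\le C$ and $\operatorname{dist}(x-z,V_z)\le|x-z|/(2L)$. This contradicts (C2), and proves (8).

Thus (M2) applies to $\hat x$ and $\sigma(x)$. For $x\in\Sigma$ within distance $1/\vartheta$ of $Z_1$, define
$$X(x)=\psi(\Pi x)+\Theta_{\sigma(x)}(\hat x),\qquad\Psi(x)=\pi_{\mathcal M}(X(x)),\qquad A_x=D\Theta_{\sigma(x)}(\hat x).$$
Elsewhere put $\Psi(x)=x$ and $A_x=I$.

By (M1), $\Psi$ is continuous, moves points by at most $C$, and fixes those at distance more than $C$ from $Z_1$. A large enough dilation in Step 2 therefore gives the last sentence of the lemma. By (M2) and (M3),
$$\mu_x|A_xv|\asymp|v|,\qquad\|A_x-A_{x'}\|\le C|x-x'|/\mu_x^2\quad\text{if }|x-x'|\le c\mu_x.\tag{9}$$

*Step 4: comparison with a fixed frame.* Fix $z_0\in Z_1$, and a ball $B_0$ about it whose radius is a large constant depending on $L$. Let $T=E_0\oplus E_{z_0}$, so that $\|P_T-P_{z_0}\|\le C\vartheta$. Put $\chi(x)=P_T\hat x$.

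On $\mathcal M\cap3B_0$, the maps $\chi(x)-x$ and $\chi(x)-\hat x$ are $C\vartheta$-Lipschitz. The second vanishes on $Z_1$, because $\hat z\in E_0$ for $z\in Z_1$. Hence $|\chi(x)-\hat x|\le C\vartheta\mu_x$ on $\mathcal M\cap B_0$. Also $\|\sigma(x)-\sigma(z_0)\|\le C\vartheta$ there. So, by (M2), the map
$$\Psi_0(x)=\psi(\Pi z_0)+\Theta_{\sigma(z_0)}(\chi(x))$$
is defined on $\Sigma\cap B_0$. The bounds on two derivatives in (M2) show that $X-\Psi_0$ has norm at most $C\vartheta$, and is $C\vartheta/\mu_x$-Lipschitz on $\Sigma\cap B_0\cap B(x,c\mu_x)$.

By (M4), $\Psi_0$ takes values in $z_0+T$. Within a constant distance of $z_0$, the map $\pi_{\mathcal M}$ differs from the orthogonal projection onto $z_0+T$ by a $C\vartheta$-Lipschitz map that vanishes at $z_0$. So the same two estimates hold for $\Psi-\Psi_0$. In particular, on $\Sigma\cap B_0$,
$$|(\Psi-\Psi_0)(x)-(\Psi-\Psi_0)(x')|\le C\vartheta\min(1,|x-x'|/\mu_x).\tag{10}$$
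Combined with (M3), this gives, for small $\vartheta$,
$$|\Psi(x)-\Psi(x')|\ge c\min(1,|x-x'|/\mu_x).\tag{11}$$

Inequality (11) holds for all $x,x'\in\Sigma$. It is trivial if $\rho_x,\rho_{x'}\ge2R$. Otherwise one of the points is within $C$ of some $z_0$. The other then either lies in $B_0$, or is so far away that the bound on displacements suffices. Thus $\Psi$ is injective, and hence an embedding.

From (10) and (M2), $\Psi$ is $C/\mu_x$-Lipschitz on $\Sigma\cap B(x,c\mu_x)$, and
$$|\Psi(x')-\Psi(x'')-A_x(x'-x'')|\le C\vartheta|x'-x''|/\mu_x\qquad\big(x',x''\in\Sigma\cap B(x,\vartheta\mu_x)\big).\tag{12}$$
Finally, $D\Theta_{\sigma(z_0)}(\chi(x))$ preserves $T$ by (M4), and it is within $C\vartheta/\mu_x$ of $A_x$. So
$$\operatorname{dist}(A_xv,T_{\Psi(x)}\mathcal M)\le C\vartheta|v|/\mu_x\qquad(v\in T_x\mathcal M).\tag{13}$$

*Step 5: the new configuration.* For $z\in Z_2$, give $\Psi(z)$ the radius $r'_z=r_z/\mu_z$ and the subspace $V'_z=P_{\Psi(z)}A_zV_z$. Radii have not decreased. By (9) and (13), $\dim V'_z=\dim V_z$.

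Take $a'$ small. By (11), two points whose images are at distance $r\le a'$ satisfy $|x-x'|\le Cr\mu_x\le\vartheta\mu_x$. So (12) applies to them. For such pairs in $Z_2$, condition (C1) follows from (9). For other pairs it is trivial.

Suppose that $\Psi(x)-\Psi(z)$ violates (C2) with parameters $L',a'$. By (9), (12) and (13),
$$cL'r_z\le|x-z|\le1,\qquad\operatorname{dist}(x-z,V_z)\le C(1/L'+\vartheta)|x-z|.$$
If $L'$ is large and $\vartheta$ is small, both in terms of $L$ alone, this contradicts (C2) for $Z_2$.

It remains to check flatness. Let $\lambda'$ be the function of Definition 14 for the new cluster. We claim that $\mu_x\lambda'(\Psi(x))\le C\lambda(x)$. This is clear if $\lambda(x)\ge c\mu_x$. Otherwise, for $c$ small, $\lambda(x)=r_z+|x-z|$ with $z\in Z_2$. Then $\mu_z\asymp\mu_x$, and $r'_z+|\Psi(x)-\Psi(z)|\le C\lambda(x)/\mu_x$, as claimed.

By (11), the preimage of $\Psi(\Sigma)\cap B(\Psi(x),a'\lambda'(\Psi(x)))$ therefore lies in $B(x,Ca'\lambda(x))$. For small $a'$, this preimage is $\vartheta$-flat with respect to some subspace $H$. By (9) and (12), its image is $C\vartheta$-flat with respect to $A_xH$. Choose $\vartheta$ so that $C\vartheta\le\delta'$. ■

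We can now prove Theorem 8. Constants again depend on $L$ and $\eta$. Take $F$ from Lemma 15. If $d$ is below any given constant, then $|\nabla F|\ge c$ on $\Sigma$, and $S=\{F\le0\}$ works by (1) and (2). So assume that $d$ is large.

Let $\delta_3$ be a small absolute constant. Choose in turn
$$L_2=L'(L_1),\qquad\delta_2=\delta(L_2,\delta_3),\qquad\delta_1=\delta(L_1,\delta_2),$$
and then a small $a\le c\delta_1$. Apply Lemma 18 twice. We obtain an embedding $\Psi:\Sigma\to\mathcal M$ and a linear map $Q$ with $\|Q\|,\|Q^{-1}\|\le C$. The hypersurface $Q\Psi(\Sigma)$ is $\delta_3$-flat in a ball of constant radius about each of its points.

For small $a$, the moving tracks of the homotopy $\pi_{\mathcal M}((1-t)x+t\Psi(x))$ stay in $\{q\le\eta/4\}$. Transport everything by $Q$, including the functions $q,\beta,F$, and call the new hypersurface $\Sigma^*$.

Fix $x_0\in\Sigma^*$. Let $\nu\in T_{x_0}\mathcal M$ be a unit vector orthogonal to the subspace that witnesses flatness. In the tangent chart at $x_0$, projection along $\nu$ is bi-Lipschitz on $\Sigma^*$. By invariance of domain, $\Sigma^*$ is there a $C\delta_3$-Lipschitz graph over a ball of constant radius, with $C$ absolute.

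Add the homotopy, as a chain modulo $2$, to $\{F\le0\}$. The boundary of the sum is $\Sigma^*$. Its local degree is therefore constant on each component of $\mathcal M\setminus\Sigma^*$, and changes across $\Sigma^*$. So $\Sigma^*$ bounds a closed set $S^*$ that agrees with $\{F\le0\}$ on $\{q>\eta/4\}$. Orient each $\nu$ out of $S^*$.

On a thin tubular neighborhood of $\mathcal M$, put $\phi(p)=\pm\min(c,\operatorname{dist}(\pi_{\mathcal M}p,\Sigma^*))$, with the negative sign over $S^*$. This function is $2$-Lipschitz, and we extend it to $\mathbb R^m$.

Let $x\in\mathcal M\setminus\Sigma^*$ be near $x_0$, and let $y$ be a nearest point of $\Sigma^*$. Comparing $y$ with the point of the graph directly above or below $x$ gives $\pm\langle x-y,\nu\rangle\ge\frac34|x-y|$, with the sign of $\phi(x)$. Hence $\partial_\nu\phi\ge1/2$ almost everywhere within a constant distance of $x_0$.

For a small constant $\epsilon$, take $\phi_\epsilon$ from Lemma 5, and define on $\mathcal M$
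$$h=\beta\phi_\epsilon+(1-\beta)F.$$
This function is regular, and equals $f$ on $\{q\ge\eta\}$. At distance more than $C\epsilon$ from $\Sigma^*$, each of its terms with positive weight has the strict sign of $\phi$. So every zero $x$ of $h$ is within $C\epsilon$ of some $x_0\in\Sigma^*$. There $\langle\nabla\phi_\epsilon(x),\nu\rangle\ge1/4$.

If $\beta(x)=1$, then $\nabla\beta(x)=0$ and $\nabla h(x)=\nabla\phi_\epsilon(x)$.

If $\beta(x)<1$, then $q(x)>\eta/2$. So $\Sigma^*=\{F=0\}$ near $x_0$, and $|\nabla F(x_0)|\ge c$. This gradient is an outer normal to $\Sigma^*$, so it makes a small angle with $\nu$. Thus $\langle\nabla F(x),\nu\rangle\ge c$. The remaining term $(\phi_\epsilon-F)\nabla\beta$ of $\nabla h$ is $O(\epsilon)$ at $x$.

In both cases $|\nabla h(x)|\ge c$, once $\epsilon$ is small. By (1) and (2), the smooth hypersurface $\{h=0\}$ has reach at least $c$. By (1) again, so does its image under $Q^{-1}$. The set $S=Q^{-1}\{h\le0\}$ is the required cut. ■

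## 4 Acknowledgements

The problem comes from Section 2.1 of [9]. The use of random maps to embed low-dimensional objects thickly goes back to Kolmogorov and Barzdin, and was developed by Gromov and Guth [7]. The device of absorbing length by oscillating in normal directions is due to Nash. Lemma 13 follows the random projection argument of [2].

## References

[1] D. Azagra, M. Cepedello Boiso, *Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds*, Duke Mathematical Journal 124, 2004.

[2] R. Baraniuk, M. Wakin, *Random projections of smooth manifolds*, Foundations of Computational Mathematics 9, 2009.

[3] F. Chazal, D. Cohen-Steiner, A. Lieutier, B. Thibert, *Shape smoothing using double offsets*, ACM Symposium on Solid and Physical Modeling, 2007.

[4] S. K. Donaldson, *Symplectic submanifolds and almost-complex geometry*, Journal of Differential Geometry 44, 1996.

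[5] H. Federer, *Curvature measures*, Transactions of the American Mathematical Society 93, 1959.

[6] M. Gromov, *Metric inequalities with scalar curvature*, Geometric and Functional Analysis 28, 2018. See also *Lectures on immersions with controlled curvatures*, arXiv:2511.01796.

[7] M. Gromov, L. Guth, *Generalizations of the Kolmogorov–Barzdin embedding estimates*, Duke Mathematical Journal 161, 2012.

[8] J.-M. Lasry, P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel Journal of Mathematics 55, 1986.

[9] H. Narayanan, P. Niyogi, *On the sample complexity of learning smooth cuts on a manifold*, Conference on Learning Theory, 2009.

[10] P. Niyogi, S. Smale, S. Weinberger, *Finding the homology of submanifolds with high confidence from random samples*, Discrete and Computational Geometry 39, 2008.

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

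[12] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, Journal of Differential Geometry 8, 1973.

[13] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Mathematische Annalen 264, 1983.
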